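\documentclass[11pt,titlepage]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{T^*_{RD}}
\newcommand{\noin}{\noindent}
\newcommand{\tb}{\textbf}
\newcommand{\vs}{\vskip 3mm}
\newcommand{\pend}{\hfill$\blacksquare$}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\begin{titlepage}
\begin{center}
\vspace*{1cm}
{\Large Breakdown of the regression depth median:\\[1ex]
a counterexample and short proofs of corrected bounds}\\[4ex]
{\small Claude. Autonomous unpublished manuscript}
\end{center}
\vspace{0.5cm}
\noin{\large Abstract}
\vs
{\small
\noin
Consider $n$ observations in general position in $\R^p$, $n>p\ge2$, whose maximal regression depth, counted in observations, is $k^*$. The main theorem of Zuo (2020) asserts that (A) the least number of added points that breaks down the regression depth median is exactly $k^*-p+1$, and that (B) replacing $k^*-p+1$ points is also enough.
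\vs
Assertion (A) is false for every $p\ge2$, so the theorem cannot be proved as stated. Ten points on a parabola already refute it. We prove in a few lines the half of (A) that is true, namely the lower bound. We also give short proofs that both upper bounds hold when $k^*$ is replaced by a one-sided maximal depth, and that (B) holds as stated when $k^*\ge(n+p)/3$.
\vs
For $p=2$ and $n\ge6$ we find the exact values. Breakdown takes $\lfloor n/2\rfloor$ added points or $\lceil (n-1)/3\rceil$ replaced points, for every sample in general position. In this case (B) always holds, and (A) fails whenever $n$ is even. For $p\ge3$ we neither prove nor refute (B) in full.

\bigskip
\noin\tb{Key words and phrases:} finite-sample breakdown point, regression depth, deepest regression, centerpoint theorem, counterexample.

\bigskip
\noin\tb{Running title:} Breakdown of the regression depth median.
}
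\end{titlepage}

\section{Introduction}

Rousseeuw and Hubert (1999) (RH99) ranked the candidate fits of a linear model by their regression depth. Averaging the deepest fits gives the regression depth median $\T$. Van Aelst et al.\ (2002) (VARHS02) showed that its breakdown point tends to $1/3$ for samples from regression-symmetric populations with a positive density. For a fixed sample, lower bounds were given by RH99 and Mizera (2002) (M02).
\vs
Zuo (2020) (Z20) announced an exact finite-sample answer. Take $n$ observations in general position from the model
\[
y=(1,x^\top)\beta+e,\qquad x\in\R^{p-1},\quad \beta\in\R^p,\quad n>p\ge2 .
\]
Let $k^*$ be their maximal depth, counted in observations. Let $m_A$ and $m_R$ be the least numbers of added and of replaced points that break down $\T$. Proposition 3.2 of Z20 is the pair of assertions
\[
\text{(A)}\quad m_A=k^*-p+1,\qquad\qquad \text{(B)}\quad m_R\le k^*-p+1 .
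\]

Our aim was a simpler proof of this proposition. \emph{No proof exists, because (A) is false.} For the points $(i,i^2)$, $1\le i\le10$, it gives $m_A=3$, while the true value is $5$. We therefore prove what we can of the proposition and correct the rest. For samples in general position we obtain the following.
\begin{itemize}
\item[(i)] The inequality $m_A\ge k^*-p+1$ is true. It follows from one two-line lemma, with no case distinctions and no tilting of hyperplanes.
\item[(ii)] The reverse inequality fails in every dimension, for points on the moment curve with $n\ge p^2(p+1)$. For $p=2$ it fails at every sample of even size $n\ge6$.
\item[(iii)] Both $m_A$ and $m_R$ are at most $k^\circ-p+1$, where $k^\circ\ge k^*$ is a one-sided maximal depth. Moreover (B) holds as stated when $k^*\ge(n+p)/3$.
\item[(iv)] For $p=2$ and $n\ge6$, $m_A=\lfloor n/2\rfloor$ and $m_R=\lceil(n-1)/3\rceil$, and (B) holds.
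\end{itemize}
We leave (B) undecided when $k^*<(n+p)/3$ and $k^*<k^\circ$. This can happen only if $p\ge3$ or $(p,n)=(2,5)$.
\vs
Section 2 fixes the definitions. Section 3 proves (i), (iii) and the exact values in (iv), with one longer proof placed in the Appendix. Section 4 gives the counterexamples and locates the error in Z20. Section 5 contains concluding remarks. No result of Z20 is used. The only result on depth that we quote is the centerpoint theorem, and only in Section 4.

\section{Breakdown points and regression depth}

\subsection{Addition and replacement breakdown points}

A sample is a finite multiset of points $z=(x^\top,y)^\top\in\R^p$, and $S+Y$ is the union of two samples, with multiplicities. The uncontaminated sample is $Z^n$.
\vs
\noin\tb{Definition 2.1} [Donoho and Huber (1983)]
Let $m_A$ be the least $m$ for which $\T(Z^n+Y)$ is unbounded as $Y$ ranges over the samples of size $m$. Let $m_R$ be the least $m$ for which $\T(S+Y)$ is unbounded as $Y$ ranges over the same samples and $S$ over the subsamples of $Z^n$ of size $n-m$. The \emph{addition} and \emph{replacement breakdown points} are
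\[
\mathrm{ABP}(\T,Z^n)=\frac{m_A}{n+m_A},\qquad \mathrm{RBP}(\T,Z^n)=\frac{m_R}{n}.
\]

\subsection{Regression depth and its median}

For a point $z$ put $w_z=(1,x^\top)^\top$ and $r_z(\beta)=y-w_z^\top\beta$. For numbered points we write $w_i$ and $r_i$. A vector $u\in\R^p$ is \emph{admissible} for $S$ if $w_z^\top u\ne0$ for all $z\in S$. The pair $(\beta,u)$ \emph{counts} the point $z$ if
\[
r_z(\beta)\,w_z^\top u\ge0 ,
\]
and $N(\beta,u;S)$ is the number of points of $S$ that it counts.
\vs
\noin\tb{Definition 2.2} [RH99]
The depth of $\beta$ and the maximal depth of $S$ are
\[
d(\beta;S)=\min_{u\text{ admissible}}N(\beta,u;S),\qquad k^*(S)=\max_\beta d(\beta;S).
\]

Identifying $u$ with the vertical halfspace $\{z:w_z^\top u\ge0\}$ shows that $d(\beta;S)/|S|$ is the depth RD used in Z20.
\vs
A fit is \emph{elemental} if it interpolates $p$ sample points whose vectors $w_z$ are linearly independent. As in the proof in Z20, $\T(S)$ is the average of the deepest elemental fits. Our lower bounds and counterexamples do not depend on this convention: they hold for any estimator with values in the convex hull of the deepest fits.
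\vs
A sample is \emph{in general position} (IGP) if any $p$ of its vectors $w_z$ are linearly independent and no fit interpolates more than $p$ of its points. We assume throughout that $Z^n$ is IGP and $n>p\ge2$. Contaminating points are unrestricted. Three elementary facts will be used.
\begin{itemize}
\item[(F1)] \emph{$d(\beta;S)\le d(\beta;S+Y)$, and hence $k^*(S)\le k^*(S+Y)$.}
\item[(F2)] \emph{A point interpolated by $\beta$ is counted for every $u$.}
\item[(F3)] \emph{If the $w_z$ span $\R^p$, then for every $\beta$ there is an elemental $\beta'$ such that $N(\beta',u;S)\ge N(\beta,u;S)$ for all admissible $u$.}
\end{itemize}
The first two are immediate. For (F3), move $\beta$ orthogonally to the vectors $w_z$ of the points it interpolates until a further residual vanishes, and repeat. No residual changes sign on the way, and each step raises the rank of the interpolated points. In particular the maximal depth is attained at an elemental fit, and it is at least $p$.

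\section{Breakdown points of the regression depth median}

\subsection{Three preliminary lemmas}

In this subsection $S$ is an IGP sample of size $s\ge p$. The first lemma says that distant fits are shallow. Put
\[
K(S)=\{\beta:\ |w_i^\top\beta|\le|y_i|\text{ for at least $p$ points of }S\}.
\]
This set is a finite union of parallelepipeds, so it is compact.
\vs
\noin\tb{Lemma 3.1} If $\beta\notin K(S)$ and $|Y|=m$, then $d(\beta;S+Y)\le m+p-1$.
\vs
\noin\tb{Proof:} All but at most $p-1$ points of $S$ satisfy $|w_i^\top\beta|>|y_i|$, and hence $r_i(\beta)\,w_i^\top\beta<0$. An admissible $u$ close enough to $\beta$ counts none of these points. \pend
\vs
The second lemma decides when a remote point mass causes breakdown. For $v\in\R^p$ with $v_1\ne0$, define the \emph{one-sided maximal depths}
\[
k_v(S)=\max_\beta\ \min_{\substack{u\text{ admissible}\\ v^\top u<0}}N(\beta,u;S),
\qquad k^\circ(S)=\min_v k_v(S).
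\]
Clearly $k^*(S)\le k^\circ(S)$, and deleting points cannot increase $k^\circ$.
\vs
\noin\tb{Lemma 3.2} Let $Y_t$ consist of $m\ge1$ copies of $z_t=(v_2,\dots,v_p,t)^\top/v_1$, and let $t\to\infty$. Then $\|\T(S+Y_t)\|\to\infty$ if $m\ge k_v(S)-p+1$. Otherwise $\T(S+Y_t)$ stays bounded.
\vs
\noin\tb{Proof:} The point $z_t$ has $w=v/v_1$ and residual $(t-v^\top\beta)/v_1$. An elemental fit of $S+Y_t$ is either \emph{old}, that is, elemental for $S$, or \emph{new}, that is, it interpolates $z_t$ and $p-1$ points of $S$. New fits exist, because $v$ can be completed to a basis by vectors $w_i$. Let $t$ be large.

A new fit has $v^\top\beta=t$, so it lies outside $K(S)$. By Lemma 3.1 and (F2) its depth is exactly $m+p-1$.

The old fits form a finite set that does not depend on $t$, so they satisfy $v^\top\beta<t$. For an old fit, a vector $u$ with $v^\top u>0$ therefore counts all of $Y_t$, and at least $m+p$ points in total. A vector $u$ with $v^\top u<0$ counts no point of $Y_t$. By (F3), all old fits have depth at most $m+p-1$ if and only if $k_v(S)\le m+p-1$.

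If this inequality fails, all deepest elemental fits are old. If it holds, every new fit is deepest. Then $v^\top\T(S+Y_t)$ is an average of boundedly many terms, of which at least one equals $t$ and the others equal $t$ or stay bounded. So it tends to infinity. \pend
\vs
\noin\tb{Lemma 3.3} $k^\circ(S)\le\max\{p,\lfloor s/2\rfloor+1\}$.
\vs
\noin\tb{Proof:} Choose $v$, with $v_1\neq0$, outside the span of any $p-1$ of the $w_i$. By (F3) it is enough to consider an elemental $\beta$. Let $J$ consist of $\min\{p-2,s-p\}$ points not interpolated by $\beta$. By linear independence there is an $h$ with $v^\top h<0$ and $r_j(\beta)\,w_j^\top h<0$ for all $j\in J$.

If $s\le2p-2$, an admissible $u$ close to $h$ counts only the $p$ interpolated points. Otherwise take $u_0\ne0$ orthogonal to $v$ and to the $p-2$ vectors $w_j$, $j\in J$. No other $w_i$ is orthogonal to $u_0$. For small $\varepsilon>0$, the two vectors $u=\pm u_0+\varepsilon h$ are admissible and satisfy $v^\top u<0$. Both count the $p$ interpolated points, neither counts a point of $J$, and exactly one counts each of the other $s-2p+2$ points. The two counts add up to $s+2$, so one of them is at most $\lfloor s/2\rfloor+1$. \pend

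\subsection{Bounds for the ABP and RBP in every dimension}

Write $k^*=k^*(Z^n)$, $k^\circ=k^\circ(Z^n)$ and $a_+=\max\{a,0\}$.
\vs
\noin\tb{Proposition 3.1} If $Z^n$ is IGP and $n>p\ge2$, then
\begin{align*}
(\mathrm{A}')\qquad& k^*-p+1\ \le\ m_A\ \le\ k^\circ-p+1,\\
(\mathrm{B}')\qquad& m_R\ \le\ \min\Big\{k^\circ-p+1,\ \ 1+\Big\lceil\frac{(n-2p)_+}{3}\Big\rceil\Big\}.
\end{align*}
In particular, (A) and (B) hold if $k^\circ=k^*$, and (B) holds if $k^*\ge(n+p)/3$.
\vs
\noin\tb{Proof:} If $|Y|=m\le k^*-p$, then $k^*(Z^n+Y)\ge m+p$ by (F1). By Lemma 3.1 every deepest fit lies in $K(Z^n)$, so there is no breakdown. This is the lower bound in (A$'$). The upper bound is Lemma 3.2 with $S=Z^n$ and a minimizing $v$.

For (B$'$), let $m$ be either of the two numbers in the minimum, and delete any $m$ points from $Z^n$. Both numbers are at most $n-p$, the first by Lemma 3.3. So the remaining sample $S$ has at least $p$ points, and by Lemma 3.2 it suffices to check that $k^\circ(S)\le m+p-1$. For the first number this is just $k^\circ(S)\le k^\circ$. For the second, $3m\ge n-2p+3$ gives $|S|\le2(m+p-2)+1$, and Lemma 3.3 applies.

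Finally, if $k^*\ge(n+p)/3$, then the nonnegative integer $k^*-p$ is at least $(n-2p)/3$. So (B) follows from (B$'$). \pend
\vs
\noin\tb{Remarks 3.1}
\begin{itemize}
\item[(1)] The lower bound in (A$'$) is due to VARHS02, under distributional assumptions, and to Z20. Comparing the depth of a distant fit with that of a deepest one goes back to Donoho and Gasko (1992). Our only contribution here is the shortcut $u\approx\beta$ in Lemma 3.1.
\item[(2)] Contamination by a remote point mass is the standard device in these papers. Lemma 3.2 shows that its exact cost is $k^\circ-p+1$ points. This parallels the result of Liu, Zuo and Wang (2017) for the halfspace median, which involves the maximal depth of projections of the sample, not that of the sample itself.
\end{itemize}

\subsection{The exact ABP and RBP in simple regression}

The lower bound in (A$'$) ignores the fact that added points may be forced to raise the maximal depth. The next lemma lets us exploit this while looking only at IGP samples.
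\vs
\noin\tb{Lemma 3.4} Let $S$ be IGP with $|S|\ge p$. Suppose that $k^*(S+Y)\ge m+p$ whenever $|Y|=m$ and $S+Y$ is IGP. Then for every $Y$ of size $m$, all deepest fits of $S+Y$ lie in $K(S)$.
\vs
\noin\tb{Proof:} Choose $Y_l\to Y$ with $S+Y_l$ IGP, and fits $\beta_l$ with $d(\beta_l;S+Y_l)\ge m+p$. By Lemma 3.1 they lie in $K(S)$, so we may assume that $\beta_l\to\beta$. Fix $u$ admissible for $S+Y$. Being admissible and not being counted are both open conditions. Hence, for large $l$,
\[
N(\beta,u;S+Y)\ge N(\beta_l,u;S+Y_l)\ge m+p .
\]
So $k^*(S+Y)\ge m+p$, and Lemma 3.1 gives the claim. \pend
\vs
\noin\tb{Lemma 3.5} If $p=2$ and $S$ is IGP of size $s\ge6$, then $k^*(S)\ge(s+2)/3$.
\vs
\noin\tb{Proof:} See the Appendix. \pend
\vs
\noin\tb{Proposition 3.2} If $p=2$ and $Z^n$ is IGP with $n\ge6$, then
\[
\mathrm{ABP}(\T,Z^n)=\frac{\lfloor n/2\rfloor}{n+\lfloor n/2\rfloor},\qquad
\mathrm{RBP}(\T,Z^n)=\frac{\lceil(n-1)/3\rceil}{n}.
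\]
Moreover, (B) holds.
\vs
\noin\tb{Proof:} Proposition 3.1 and Lemma 3.3 give $m_A\le\lfloor n/2\rfloor$ and $m_R\le\lceil(n-1)/3\rceil$. If we add $m<\lfloor n/2\rfloor$ points, or replace $m<\lceil(n-1)/3\rceil$ points, the contaminated sample has at least $\max\{6,3m+2\}$ points. When it is IGP, Lemma 3.5 shows that its maximal depth is at least $m+2$. Lemma 3.4, applied to each of the finitely many possible sets $S$ of retained points, now excludes breakdown. Lemma 3.5 also gives $k^*\ge(n+2)/3$, so (B) follows from Proposition 3.1. \pend
\vs
\noin\tb{Remarks 3.2}
\begin{itemize}
\item[(1)] In the plane RH99 proved $k^*(S)\ge\lceil s/3\rceil$, and Lemma 18 of Schnider and Sober\'on (2023) gives $\lfloor s/3\rfloor+1$. Lemma 3.5 gains one more unit when $s\equiv2\pmod3$, and the exact values depend on that unit. We have not found this refinement in the literature.
\item[(2)] Lemma 3.5 is attained on a parabola (Example 4.1). It fails for $s=5$ when the lines $\{\beta:r_i(\beta)=0\}$ extend the sides of a regular pentagon.
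\end{itemize}

\section{The lower bound $k^*-p+1$ is not always attained}

We quote the centerpoint theorem for regression depth (Amenta et al.\ (2000), Theorem 1; also M02): \emph{every IGP sample $S$ in $\R^p$ satisfies $k^*(S)\ge\lceil|S|/(p+1)\rceil$.}
\vs
\noin\tb{Proposition 4.1} If $Z^n$ is IGP and $n>p\ge2$, then $m_A\ge\lfloor n/p\rfloor-p+1$. Hence (A) is false whenever $k^*<\lfloor n/p\rfloor$.
\vs
\noin\tb{Proof:} If $m\le\lfloor n/p\rfloor-p$, then $n+m\ge(p+1)(m+p-1)+1$. So every IGP sample of size $n+m$ has maximal depth at least $m+p$. Apply Lemma 3.4 with $S=Z^n$. \pend
\vs
We claim no novelty for this inequality. Such bounds are drawn from the centerpoint theorem in RH99 and M02, and we recall an equivalent one in VARHS02. What matters here is that it contradicts (A) on the moment curve, the usual example of small maximal depth (compare RH99).
\vs
\noin\tb{Example 4.1} Let $x_i=(i,i^2,\dots,i^{p-1})^\top$ and $y_i=i^p$ for $1\le i\le n$. This sample is IGP, by Vandermonde's determinant. We claim that
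\begin{equation}\label{curve}
k^*\le p+\frac{n-p}{p+1}.
\end{equation}
The residuals of the fit through the points $i_1,\dots,i_p$ are $\prod_j(i-i_j)$. The other $n-p$ indices fall into $p+1$ intervals, possibly empty, on which this product has constant sign. Discard the interval with the fewest indices. The remaining nonzero residuals change sign at most $p-1$ times. So some polynomial of degree at most $p-1$, with half-integer roots, has the sign opposite to each of them. Its coefficient vector $u$ is admissible, and it counts only interpolated and discarded points. With (F3), this proves (\ref{curve}).

If $n\ge p^2(p+1)$, the right side of (\ref{curve}) is less than $(n-p+1)/p\le\lfloor n/p\rfloor$. By Proposition 4.1, \emph{(A) is false for every $p\ge2$}. The discrepancy persists as $n\to\infty$: (A) would give $\limsup\mathrm{ABP}\le1/(p+2)$, whereas $\liminf\mathrm{ABP}\ge1/(p+1)$.

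For $p=2$ and $n=10$, (\ref{curve}) gives $k^*\le4$, so (A) says that three added points suffice. But thirteen points have a line of depth at least $5$, whereas by Lemma 3.1 every line outside $K(Z^{10})$ has depth at most $4$. \pend
\vs
In simple regression the failure is not confined to special configurations.
\vs
\noin\tb{Proposition 4.2} Let $p=2$ and let $Z^n$ be IGP with $n\ge6$. Then (A) holds if and only if $n$ is odd and $k^*=(n+1)/2$.
\vs
\noin\tb{Proof:} By Proposition 3.2, (A) is equivalent to $k^*=\lfloor n/2\rfloor+1$. So it suffices to show that $k^*\le(n+1)/2$. Given an elemental $\beta$, pick a point $j$ that it does not interpolate. Take $u_0\ne0$ orthogonal to $w_j$, and $h$ with $r_j(\beta)\,w_j^\top h<0$. For small $\varepsilon>0$, the counts of the two admissible vectors $\pm u_0+\varepsilon h$ add up to $4+(n-3)=n+1$. \pend
\vs
Table 1 shows the size of the error on the parabola. There $k^*=\lceil(n+2)/3\rceil$, by (\ref{curve}) and Lemma 3.5.

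\begin{table}[h!]
\centering
\caption{Added points needed for breakdown at the sample $\{(i,i^2):1\le i\le n\}$.}
\vskip 2mm
\begin{tabular}{lcccc}
$n$ & 10 & 20 & 50 & 100\\
\hline
value asserted by (A) & 3 & 7 & 17 & 33\\
true value & 5 & 10 & 25 & 50\\
\hline
\end{tabular}
\end{table}

The error in Z20 lies in case (b) of part (A)(ii) of its Appendix. For each old fit, that argument selects a minimizing double wedge, and it then places the contamination above all these wedges. But a double wedge bounded by a vertical hyperplane has no finite height. It contains every sufficiently high point over one side of that hyperplane. In our notation, the point mass escapes being counted only when $v^\top u<0$, and there need be no single $v$ that serves all the old fits. Imposing this constraint is what turns $k^*$ into $k^\circ$. The proof of (B) in Z20 refers to the same argument, so it does not establish (B).

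\section{Concluding remarks}

\noin(I) \tb{What survives of the asserted theorem.}
\vs
\noin For IGP samples the lower bound in (A) is true and the equality is not. The upper bounds in (A) and (B) are true with $k^\circ$ in place of $k^*$. Assertion (B) itself is true when $k^*\ge(n+p)/3$. This covers all $n\le2p$, since $k^*\ge p$, and all $n\ne5$ when $p=2$.
\vs
\noin(II) \tb{Finite samples and the limit $1/3$.}
\vs
\noin By (B$'$), $\mathrm{RBP}\le\lceil(n-1)/3\rceil/n$ for every IGP sample in every dimension. So $\T$ never resists a fraction of replaced points much above $1/3$, although the bound in (B) can be close to $1/2$. For $p=2$ and $n\ge6$, both breakdown points are within $1/n$ of $1/3$ and do not depend on the depth of the median.
\vs
\noin(III) \tb{What is not settled here.}
\vs
\noin We do not know whether (B) holds for all IGP samples when $p\ge3$, and we have not treated $(p,n)=(2,5)$. Nor do we have an exact formula for $m_A$ when $p\ge3$. The value $k^\circ-p+1$ is exact for the point masses of Lemma 3.2, but other contaminations may be cheaper.

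\section*{Appendix}

\noin\tb{Proof of Lemma 3.5}
\vs
\noin The proof uses a winding number. Topological arguments for the existence of deep fits were introduced by Amenta et al.\ (2000) and M02.

Suppose that $k=k^*(S)\le(s+1)/3$. Since $s\ge6$,
\begin{equation}\label{small}
2k+1<s .
\end{equation}
Adding a constant to all responses, we may assume that every $y_i\ne0$. In the $\beta$-plane, the lines $\ell_i=\{\beta:r_i(\beta)=0\}$ cross pairwise, and no three are concurrent. Call the crossings \emph{inner vertices}. A large circle about the origin meets the lines in $2s$ \emph{outer vertices}. Their convex hull $B$ contains the origin and all inner vertices in its interior, and the lines cut $B$ into convex polygons, the \emph{cells}.

To each vertex $a$ we attach an admissible vector $u_a$, and we let $A_a$ be the set of indices counted by $(a,u_a)$. At an inner vertex choose $u_a$ with $|A_a|\le k$. At an outer vertex $a\in\ell_i$ put $u_a=a$. Here $w_i^\top a=y_i\ne0$, and $|w_j^\top a|>|y_j|$ for all $j\ne i$ if the circle is large. So $u_a$ is admissible and $A_a=\{i\}$.
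\vs
\noin\tb{(i) A covering property.} Given a cell $C$, fix an interior point $\gamma$ and put $g_i=r_i(\gamma)w_i$. For each vertex $a$ of $C$ let
\[
H_a=\{i:g_i^\top u_a>0\}.
\]
Since $r_i(a)$ is zero or has the sign of $r_i(\gamma)$, we have $H_a\subseteq A_a$. If $a,b,c$ are vertices of $C$, not necessarily distinct, then
\begin{equation}\label{cover}
0\in\conv\{u_a,u_b,u_c\}\quad\Longrightarrow\quad H_a\cup H_b\cup H_c=\{1,\dots,s\}.
\end{equation}
Indeed, the numbers $g_i^\top u_a$, $g_i^\top u_b$, $g_i^\top u_c$ are nonzero and cannot all be negative.
\vs
\noin\tb{(ii) A cell with nonzero winding number.} Extend $a\mapsto u_a$ linearly along each edge of each cell, and call the resulting map $f$. It has no zero, since by (\ref{cover}) a zero would give $s\le2k$. On the boundary of $B$ it is the identity, which winds once around the origin. Winding numbers add over the cells, so for some cell $C$ the curve $f(\partial C)$ has nonzero winding number. This curve meets every ray from the origin, in particular the ray through $-u_a$. Thus every vertex $a$ of $C$ has an edge $bc$ of $C$ with $0\in\conv\{u_a,u_b,u_c\}$.
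\vs
\noin\tb{(iii) Counting in that cell.} If $a$ were outer, (\ref{cover}) would give $s\le1+2k$, against (\ref{small}). So all vertices of $C$ are inner. The edge $bc$ therefore lies on some $\ell_i$, and $i\in A_b\cap A_c$ by (F2). Hence
\[
s\le|H_a|+|A_b\cup A_c|\le k+(2k-1)\le s .
\]
Equality holds throughout. So $s=3k-1$, and for every vertex $a$ of $C$ we have $|H_a|=k$, with $H_b\cup H_c$ the complement of $H_a$.
\vs
\noin\tb{(iv) The contradiction.} Renumber the pairwise non-parallel vectors $g_i$ counter-clockwise, with indices modulo $s$. Each $H_a$ is cut out by a halfplane, so it is a block $I_j=\{j+1,\dots,j+k\}$. If $H_a=I_j$, then one of the blocks $H_b$, $H_c$ contains $j+k+1$ but not $j+k$, so it equals $I_{j+k}$. Since $k$ and $s=3k-1$ are coprime, every block $I_j$ occurs as some $H_a$.

For every $j$, then, some open halfplane contains $g_{j+1},\dots,g_{j+k}$, while its closure contains neither $g_j$ nor $g_{j+k+1}$. So the $k+1$ consecutive angles from $g_j$ to $g_{j+k+1}$ add up to more than $\pi$. Summing over $j$ gives $2\pi(k+1)>\pi(3k-1)$. Hence $k\le2$ and $s\le5$, a contradiction. \pend

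\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{2pt}}
\item Amenta, N., Bern, M., Eppstein, D. and Teng, S.-H. (2000). Regression depth and center points. \emph{Discrete Comput. Geom.} 23, 305--323.
\item Donoho, D. L. and Gasko, M. (1992). Breakdown properties of location estimates based on halfspace depth and projected outlyingness. \emph{Ann. Statist.} 20, 1803--1827.
\item Donoho, D. L. and Huber, P. J. (1983). The notion of breakdown point. In \emph{A Festschrift for Erich L. Lehmann}, 157--184. Wadsworth.
\item Liu, X., Zuo, Y. and Wang, Q. (2017). Finite sample breakdown point of Tukey's halfspace median. \emph{Sci. China Math.} 60, 861--874. arXiv:1604.07039.
\item Mizera, I. (2002). On depth and deep points: a calculus. \emph{Ann. Statist.} 30, 1681--1736.
\item Rousseeuw, P. J. and Hubert, M. (1999). Regression depth. \emph{J. Amer. Statist. Assoc.} 94, 388--433 (with discussion).
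\item Schnider, P. and Sober\'on, P. (2023). Combinatorial depth measures for hyperplane arrangements. \emph{39th International Symposium on Computational Geometry}, Art.~55. arXiv:2302.07768.
\item Van Aelst, S., Rousseeuw, P. J., Hubert, M. and Struyf, A. (2002). The deepest regression method. \emph{J. Multivariate Anal.} 81, 138--166.
\item Zuo, Y. (2020). Non-asymptotic robustness analysis of regression depth median. arXiv:2009.00646. (In the version of July 2021, the result discussed here is Proposition 3.3.)
\end{list}
}

\end{document}
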